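\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\Ran}{\operatorname{Ran}}

\title{Stability of Neural Networks on Riemannian Manifolds to Unbounded Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Manifold neural networks are known to be stable to absolute perturbations of the Laplace-Beltrami operator that are small in operator norm. This excludes every change in the second-order coefficients, and it gives no credit to a defect for being confined to a small region. We prove a stability theorem for unbounded perturbations, in which the operator norm is replaced by the size of the perturbation on short spectral windows. For perturbations with measurable coefficients of $L^p$ size $\epsilon$, $2\le p<\infty$, every filter that is non-amplifying, $B$-Lipschitz with $B\ge1$, and constant above the frequency $\Lambda$ changes by at most $CB\Lambda^{\gamma}\epsilon$. In dimension $d$, the exponent is $\gamma=\max\{\frac{d-1}{4p},\frac{d}{2p}-\frac12\}$. The perturbed operator must be coercive, but no spectral gap is needed and no logarithm is lost. On spheres, the resulting network bound is optimal simultaneously in depth, width, $B$, $\Lambda$ and $\epsilon$. On a general manifold, we bound the stability constant above and below by the spatial concentration of narrowband signals.
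\end{abstract}

\section{Introduction}\label{sec:intro}

A convolutional neural network is expected to respond only slightly when the domain of its data is slightly altered. On curved domains, such as surfaces and continuum limits of geometric networks, convolutions are functions of the Laplace-Beltrami operator $\cL$, and an alteration can be modeled as an absolute perturbation $\cL'=\cL+\bA$ with $\bA$ symmetric. Wang, Ruiz and Ribeiro \cite{wrr} studied this model for $B$-Lipschitz frequency difference threshold (FDT) filters, which are constant on groups of eigenvalues separated by gaps larger than $\alpha$. With $D$ isolated eigenvalues, $N$ further groups and $\|\bA\|\le\alpha$, they bound the change in a network with $L$ layers, $F$ features and input $f$ by
\begin{equation}\label{eq:old}
LF^{L-1}\Big(\frac{\pi(D+N)}{\alpha-\|\bA\|}+BD\Big)\|\bA\|\,\|f\|.
\end{equation}

The operator norm is a severe measure of a perturbation. A change of the diffusion coefficients, or of the metric at fixed volume element, is a second-order operator and has $\|\bA\|=\infty$. A potential of unit height has $\|\bA\|=1$ however small its support is. We ask whether networks are stable to such perturbations, and at what rate.

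We first extend the model to perturbations that need only keep the operator coercive (Definition \ref{def:pert}). Filters are stable to these in terms of a profile that measures $\bA$ on spectral windows (Theorem \ref{thm:general}). We then evaluate this profile for $\bA=-\operatorname{div}(G\nabla\,\cdot\,)+V$, where $G$ and $V$ have entries in $L^p$ (Theorem \ref{thm:local}). For $B\ge1$ and filters that are constant above a frequency $\Lambda$, as those in \eqref{eq:old} are, the network changes by at most
\begin{equation}\label{eq:new}
CF^{L-1}\min\big\{1,\,LB\Lambda^{\gamma}(\|V\|_p+\Lambda\|G\|_p)\big\}\|f\|
\end{equation}
(Theorem \ref{thm:nn}). The filters need not be FDT filters, and $\alpha$, $D$ and $N$ do not appear. On spheres, \eqref{eq:new} is attained up to the constant (Theorem \ref{thm:lower}).

Earlier work includes the graph stability theory of \cite{gama} and the extension \cite{wrr2} of \cite{wrr}, which treats relative perturbations and deformations whose Jacobian is uniformly close to the identity. The transferability bounds of \cite{levie} measure the perturbation on a frequency band, for inputs in that band and with a factor that grows with its dimension. For bounded $\bA$, the relevant tools are Sylvester equation estimates \cite{bdm} and operator moduli of continuity \cite{ap}. The latter give an error of order $\|\bA\|\log(1/\|\bA\|)$ for bounded Lipschitz filters without gaps, and show that a linear bound is false for general operators. Linear bounds do hold in Schatten norms \cite{ps,cmps}, but a nonzero potential lies in no Schatten class.

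Closest to our setting are the resolvent estimates under $L^p$ changes of coefficients in \cite{barbatis}, and the estimates for functions of Euclidean Schr\"odinger operators in \cite{fp}, which use scattering theory. On compact manifolds, the exponent $\gamma$ comes from Sogge's spectral cluster bounds \cite{sogge88}. These have been extended to singular potentials \cite{bss} and used to bound the displacement of eigenvalues \cite{cuenin}. We use their version for orthonormal systems, due to Frank and Sabin \cite{fs}, together with \cite{ps,cmps} and Kato's method of factorizing a perturbation \cite{kato}. Our contribution is the windowed stability theorem, which combines these tools under coercivity alone and without loss in the number of windows, and the sharp filter and network bounds that follow from it.

Section \ref{sec:prelim} fixes notation and Section \ref{sec:stab} states the stability results. Section \ref{sec:lower} gives examples that test them, and Section \ref{sec:concl} concludes. The theorems are proved in the appendices.

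\section{Preliminary definitions}\label{sec:prelim}

\subsection{Manifolds and manifold signals}

Throughout, $(\cM,g)$ is a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge2$. Signals are real functions in $L^2(\cM)$. We write $\|\cdot\|$ for the $L^2$ norm and the operator norm, and $\|\cdot\|_p$ for the $L^p$ norm. The Schatten norm $\|\cdot\|_{S_r}$ is the $\ell^r$ norm of the singular values.

The operator $\cL=-\operatorname{div}\nabla$ is associated with the form $\ell(u,v)=\int\langle\nabla u,\nabla v\rangle$ on the Sobolev space $H^1$. For any form we abbreviate $\ell(u,u)$ to $\ell(u)$. The eigenvalues of $\cL$ are $0=\lambda_1<\lambda_2\le\cdots$, with orthonormal eigenfunctions $\phi_i$, and $E(I)$ is its spectral projection for a set $I$. For $1\le p<\infty$ put
\begin{equation}
q=\frac{2p}{p-1},\qquad \gamma=\max\Big\{\frac{d-1}{4p},\ \frac d{2p}-\frac12\Big\}.
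\end{equation}
The spatial concentration of narrowband signals is measured by
\begin{equation}
\sK(\lambda,w)=\max_{I}\ \max_{u\in\Ran E(I),\ \|u\|\le1}\|u\|_q^2,
\end{equation}
where $I$ ranges over the intervals in $[0,\lambda]$ of length at most $w$.

\subsection{Manifold convolutions and manifold neural networks}

A bounded frequency response $h:\mathbb R\to\mathbb R$ defines the filter $h(\cL)f=\sum_ih(\lambda_i)\langle f,\phi_i\rangle\phi_i$, and likewise $h(\cL')$ for a perturbed operator. A manifold neural network (MNN) with activation $\sigma$ computes
\begin{equation}\label{eq:mnn}
f_l^i=\sigma\Big(\sum_{j=1}^{F_{l-1}}h_l^{ij}(\cL)f_{l-1}^j\Big),\quad 1\le i\le F_l,
\end{equation}
for $l=1,\dots,L$. As in \cite{wrr}, we take $F_0=F_L=1$ and $F_l=F$ otherwise. The output for the input $f_0^1=f$ is denoted $\Phi(\bH,\cL,f)$, where $\bH$ collects the responses.

\section{Stability of Manifold Neural Networks}\label{sec:stab}

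An unbounded perturbation is described by its form $a(u,v)$, which stands for $\langle\bA u,v\rangle$, and a majorant $m$, which plays the role of $|\bA|$.

\begin{definition}[Coercive absolute perturbations]\label{def:pert}
Let $\kappa,\Lambda\ge1$. Let $a$ and $m\ge0$ be symmetric forms on a space $\cQ$ with $C^\infty(\cM)\subset\cQ\subset H^1$, such that $\ell+m$ is closed and $|a(u,v)|^2\le m(u)m(v)$. The perturbation is $(\kappa,\Lambda)$-coercive if, for all $u\in\cQ$,
\begin{equation}\label{eq:coer}
\ell(u)+m(u)\le\kappa\big(\ell(u)+a(u)+\Lambda\|u\|^2\big).
\end{equation}
The perturbed operator $\cL'$ is the self-adjoint operator of the form $\ell+a$.
\end{definition}

By \eqref{eq:coer}, $\ell+a$ is closed, $\cL'\ge-\Lambda$, and $\cL'$ has compact resolvent. The condition is not a smallness assumption: if $a=m$, it holds with $\kappa=1$ however large $a$ is. A bounded symmetric $\bA$ satisfies it with $m(u)=\|\bA\|\|u\|^2$, $\kappa=1$ and any $\Lambda\ge2\|\bA\|$.

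\begin{definition}[Local perturbations]\label{def:local}
Let $V$ be a real function and $G$ a field of symmetric maps of the tangent spaces, both in $L^p$. The associated local perturbation is
\begin{align*}
a(u)&=\int\langle G\nabla u,\nabla u\rangle+Vu^2,\\
m(u)&=\int\langle |G|\nabla u,\nabla u\rangle+|V|u^2,
\end{align*}
on $\cQ=\{u\in H^1:m(u)<\infty\}$, where $|G|=(G^2)^{1/2}$. Its size is $\epsilon=\|V\|_p+\Lambda\|G\|_p$, where $\|G\|_p$ is the $L^p$ norm of the pointwise operator norm $|G|_{\rm op}$.
\end{definition}

This includes the Laplace-Beltrami operator of any measurable metric $g'$ that is comparable to $g$ and has the same volume element, with $\mathrm{Id}+G=g'^{-1}g$. Coercivity is easy to check.

\begin{proposition}\label{prop:coer}
Suppose $\mathrm{Id}+G\ge\theta\,\mathrm{Id}$ with $0<\theta\le1$. The local perturbation is $(5/\theta,\Lambda)$-coercive if $V\ge-\Lambda/2$. The same holds with no pointwise condition on $V$ if $p>d/2$ and $\|V\|_p$ is below a constant depending on $\cM,p,\theta$.
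\end{proposition}

\begin{proof}
The form $\ell+m$ is closed by Fatou's lemma. Let $\ell_G(u)=\int\langle(\mathrm{Id}+G)\nabla u,\nabla u\rangle$. Diagonalizing $G$ gives $\ell(u)+m(u)\le(2/\theta)\ell_G(u)+\int|V|u^2$. In the first case use $|V|\le V+\Lambda$. In the second, the H\"older and Sobolev inequalities give $\int|V|u^2\le\frac12(\ell_G(u)+\|u\|^2)$, and \eqref{eq:coer} follows.
\end{proof}

\subsection{Filter bandwidth and spectral windows}

\begin{definition}[Bandwidth and FDT filters]\label{def:filter}
A filter has bandwidth $\Lambda$ if $h$ is constant on $[\Lambda,\infty)$. It is an $\alpha$-FDT filter if $h(\lambda_i)=h(\lambda_j)$ whenever $|\lambda_i-\lambda_j|\le\alpha$.
\end{definition}

The filters in \eqref{eq:old} have both properties, since the last of finitely many groups is unbounded. The constant above $\Lambda$ need not be zero, and input signals are not assumed to be bandlimited.

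\begin{definition}[Window profile and leakage]\label{def:profile}
For a $(\kappa,\Lambda)$-coercive perturbation, let $\Lambda_*=12\kappa\Lambda$ and $\Pi=E([0,\Lambda_*])$. For $1\le r\le\infty$, the window profile is
\begin{equation}
\eta_r(t)=\sup_{I}\big\|\big(m(\phi_i,\phi_j)\big)_{\lambda_i,\lambda_j\in I}\big\|_{S_r},
\end{equation}
where $I$ ranges over the intervals in $[0,\Lambda_*]$ of length at most $t$. The integrated profile and the leakage are
\begin{align}
J(w)&=\int_w^\infty\frac{\eta_\infty(t)}{t^2}\,dt,\\
\zeta&=\sup_{\|u\|=\|v\|=1}\big|a\big(\Pi u,(\cL'+2\Lambda)^{-1}v\big)\big|.
\end{align}
\end{definition}

These quantities are finite even when $\|\bA\|$ is not. For local perturbations, the profile is controlled by the following form of the Frank-Sabin theorem.

\begin{proposition}\label{prop:fs}
Let $1\le p<\infty$ and $P_n=E([n^2,(n+1)^2))$ for integers $n\ge0$. There is $C=C(\cM,p)$ such that, for all $U\in L^p$,
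\[
\|P_nUP_n\|_{S_{2p}}\le C(1+n)^{2\gamma}\|U\|_p.
\]
\end{proposition}

\begin{proof}
For $n\ge1$ and orthonormal $u_i\in\Ran P_n$, the spectral cluster theorem of \cite{fs} states that
\[
\Big\|\sum_i s_i|u_i|^2\Big\|_{q/2}\le Cn^{2\gamma}\|s\|_{\ell^\beta},
\]
with $\beta=2q/(q+2)$ if $q\le2(d+1)/(d-1)$ and $\beta=q(d-1)/(2d)$ otherwise. In both cases $\beta$ is at least $2q/(q+2)$, the conjugate exponent of $2p$. Since $q/2$ is conjugate to $p$, duality gives the claim. For $n=0$, the range of $P_0$ is a fixed finite-dimensional space of smooth functions.
\end{proof}

\subsection{Filter stability}

\begin{assumption}\label{ass:filter}
The response $h$ is $B$-Lipschitz on $\mathbb R$, satisfies $|h|\le1$, and has bandwidth $\Lambda\ge1$.
\end{assumption}

\begin{theorem}[Stability to coercive perturbations]\label{thm:general}
Let $h$ satisfy Assumption \ref{ass:filter} and let $\cL'$ be a $(\kappa,\Lambda)$-coercive perturbation of $\cL$. The following bounds hold with $C$ depending only on $\kappa$.

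(a) If $h$ is an $\alpha$-FDT filter and $w=\min\{1/B,\alpha/4\}$, then
\begin{equation}
\|h(\cL')-h(\cL)\|\le C\big(J(w)+\zeta\big).
\end{equation}

(b) Without the FDT condition, for $w=1/B$ and $2\le r<\infty$,
\begin{equation}
\|h(\cL')-h(\cL)\|\le C\big(rB\,\eta_r(w)+J(w)+\zeta\big).
\end{equation}
\end{theorem}

The three terms in (b) account for the mixing of frequencies in neighboring windows, the mixing of distant windows, and the exchange with frequencies outside the band. The FDT condition is needed only to remove the first term.

For bounded $\bA$ we have $J(w)\le\|\bA\|/w$ and $\zeta\le\|\bA\|/\Lambda$, and $\Lambda$ may be taken arbitrarily large. Part (a) then gives $C(B+1/\alpha)\|\bA\|$, which contains the filter bound behind \eqref{eq:old} up to an absolute constant when $D\ge1$. This special case is within reach of classical estimates \cite{bdm}. The new content concerns perturbations whose profile is much smaller than their norm.

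\begin{theorem}[Stability to local perturbations]\label{thm:local}
Let $h$ satisfy Assumption \ref{ass:filter} with $B\ge1$, and let $2\le p<\infty$. Let $\cL'$ be a $(\kappa,\Lambda)$-coercive local perturbation of size $\epsilon$, and put $\sK=\sK(12\kappa\Lambda,1/B)$. Then
\begin{align}
\|h(\cL')-h(\cL)\|&\le CB\,\sK\log\Big(e+\frac{\Lambda^\gamma}{\sK}\Big)\,\epsilon\label{eq:fine}\\
&\le C'B\Lambda^\gamma\epsilon,\label{eq:univ}
\end{align}
where $C,C'$ depend only on $\cM,p,\kappa$. If $G=0$ and $V\ge-\Lambda/2$, the same bounds hold for every finite $p\ge1$ with $p>2d/(d+4)$.
\end{theorem}

The bound is linear in $\epsilon$ for all $\epsilon$, whatever the spacing of the eigenvalues. A defect of bounded contrast on a set of volume $v$ has $\epsilon=O(\Lambda v^{1/p})$, so its effect vanishes with $v$ even if the set and the coefficients are rough. In dimensions two and three, nonnegative potentials need only be small in $L^1$.

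The windows are essential for the exponent. Truncating a potential to the whole band and taking its norm gives only $\Lambda^{d/(2p)}\|V\|_p$ in the worst case, and $d/(2p)>\gamma$. On a surface with $p=2$, for example, the exponent falls from $1/2$ to $1/8$.

Bound \eqref{eq:fine} also shows that the price of discriminability depends on the geometry. On $\mathbb R^d/\mathbb Z^d$, a window of length at most one contains at most one distinct eigenvalue. Eigenfunctions with eigenvalue $\lambda\ge1$ satisfy $\|u\|_q\le C_\delta\lambda^\delta\|u\|$ for all $\delta>0$ when $q\le2(d+1)/(d-1)$ \cite{bd}. On this torus, if also $p\ge(d+1)/2$, the factor $\Lambda^\gamma$ in \eqref{eq:univ} can therefore be replaced by $C_\delta\Lambda^\delta$ for any $\delta>0$.

\subsection{Neural network stability}

The filter bounds pass to networks by the layerwise argument of \cite{gama,wrr}.

\begin{assumption}\label{ass:act}
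The activation $\sigma$ is $1$-Lipschitz and $\sigma(0)=0$.
\end{assumption}

\begin{theorem}[Neural network stability]\label{thm:nn}
Let the MNN \eqref{eq:mnn} satisfy Assumption \ref{ass:act}, and let $\Delta$ be a bound from Theorem \ref{thm:general} or \ref{thm:local} that holds for all its filters. Then
\begin{multline}
\|\Phi(\bH,\cL',f)-\Phi(\bH,\cL,f)\|\\
\le F^{L-1}\min\{2,L\Delta\}\|f\|.
\end{multline}
In particular, under the hypotheses of Theorem \ref{thm:local}, the left side is at most \eqref{eq:new} with $C=C(\cM,p,\kappa)$.
\end{theorem}

\section{Worst-case examples}\label{sec:lower}

We test the bounds on explicit filters and perturbations.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $1<p<\infty$ and $B\ge1$.

(a) On every $\cM$ and for every $\Lambda\ge2$, there are a filter satisfying Assumption \ref{ass:filter} and a bounded $V\ge0$ with $\|V\|_p=1$ such that
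\[
\liminf_{\epsilon\downarrow0}\frac{\|h(\cL+\epsilon V)-h(\cL)\|}{\epsilon}\ge B\,\sK(\Lambda-1,1/B).
\]

(b) Let $\cM$ be the unit sphere $S^d$, and let $\Lambda\ge2(d+1)$, $\epsilon>0$ and $L,F\ge1$. There are an MNN with FDT filters satisfying Assumptions \ref{ass:filter} and \ref{ass:act}, a $(1,\Lambda)$-coercive local perturbation of size at most $\epsilon$, and a unit signal $f$ such that
\begin{multline*}
\|\Phi(\bH,\cL',f)-\Phi(\bH,\cL,f)\|\\
\ge cF^{L-1}\min\{1,LB\Lambda^\gamma\epsilon\},
\end{multline*}
with $c=c(d,p)>0$. The perturbation can be chosen with $G=0$ and $V\ge0$, or with $V=0$.
\end{theorem}

Part (b) matches \eqref{eq:new} in all five parameters. It also shows that the bandwidth assumption cannot be dropped. Part (a) matches \eqref{eq:fine} on every manifold, except for the logarithm and the enlargement of the band by a constant factor. We do not know whether this logarithm is needed when $\sK$ is much smaller than $\Lambda^\gamma$.

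Two further examples concern the hypotheses. First, coercivity cannot be omitted when $p<d/2$. A ball of small radius $\rho$ supports a unit signal with energy at most $C\rho^{-2}$. The potential equal to $-C\rho^{-2}-1$ on this ball, and zero elsewhere, creates an eigenvalue at or below $-1$, while $\|V\|_p\to0$ as $\rho\to0$. The filter $\min\{1,\max\{0,-\lambda\}\}$ then changes by $1$.

Second, the threshold $2d/(d+4)$ cannot be lowered. Take $h\in C_c^\infty(\mathbb R)$ equal to one near $0$ and zero near the other eigenvalues. For bounded $V$ with mean $\bar V$, the derivative of $h(\cL+\epsilon V)1$ at $\epsilon=0$ is $-\cL^{-1}(V-\bar V)$. Thus \eqref{eq:univ} implies the embedding $L^p\subset H^{-2}$, which is false for $p<2d/(d+4)$.

\section{Conclusions}\label{sec:concl}

Stability of manifold neural networks to absolute perturbations does not require the perturbation to be bounded. Under coercivity, it is controlled by the action of the perturbation on spectral windows and by its leakage out of the band. For local perturbations this gives a bound that is linear in the $L^p$ norms of the coefficients, needs no separation of the spectrum, and is optimal on spheres. The trade-off with discriminability is governed by the slope of the filters and by how strongly narrowband signals can concentrate on the manifold.

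\appendices

\section{Proof of Theorem \ref{thm:general}}

In this appendix, $C$ depends only on $\kappa$. Let $\mathcal K$ be the Hilbert space obtained by completing $\cQ$, modulo null vectors, in the seminorm $m^{1/2}$. Let $W:\cQ\to\mathcal K$ be the natural map. Then
\[
m(u)=\|Wu\|^2,\qquad a(u,v)=\langle SWu,Wv\rangle
\]
for a self-adjoint contraction $S$. We complexify all spaces. The map $W$ will only be composed with finite-rank operators whose range lies in $\cQ$, so all norms below are finite. Since $\Ran\Pi\subset C^\infty$, the projection $\Pi^\perp=\mathrm{Id}-\Pi$ preserves $\cQ$.

Let $E'$ be the spectral measure of $\cL'$, and put
\begin{align*}
R&=(\cL+2\Lambda)^{-1},& R'&=(\cL'+2\Lambda)^{-1},\\
P&=E([0,2\Lambda]),& P'&=E'([-\Lambda,2\Lambda]).
\end{align*}
Testing the equation for $R'v$ against $R\Pi u$ gives
\[
\langle R\Pi u,v\rangle=\langle\Pi u,R'v\rangle+a(\Pi Ru,R'v).
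\]
Hence
\begin{equation}\label{eq:res}
\|(R-R')\Pi\|\le\zeta/(2\Lambda).
\end{equation}

The first lemma controls the high-frequency part of the perturbed eigenfunctions, without any smallness assumption.

\begin{lemma}\label{lem:high}
Let $Q\le P'$ be a spectral projection of $\cL'$ and let $1\le r\le\infty$. Then $\|\Pi^\perp Q\|\le\min\{1/2,3\zeta\}$ and
\[
\|WQ\|_{S_{2r}}\le3\kappa\|W\Pi Q\|_{S_{2r}}.
\]
\end{lemma}

\begin{proof}
Put $Y=\Pi^\perp Q$. For $u\in\Ran Q$, \eqref{eq:coer} gives $\Lambda_*\|Yu\|^2\le\ell(u)\le3\kappa\Lambda\|u\|^2$. Thus $\|Y\|\le1/2$.

For $v\in\Ran\Pi^\perp$, the same inequality \eqref{eq:coer} gives
\[
\Lambda_*\|\Pi^\perp R'v\|^2\le\ell(R'v)\le\kappa\langle v,\Pi^\perp R'v\rangle,
\]
so $\|\Pi^\perp R'\Pi^\perp\|\le\kappa/\Lambda_*$. Also $\|\Pi^\perp R'\Pi\|\le\zeta/(2\Lambda)$ by \eqref{eq:res}. Since $\|(\cL'+2\Lambda)Q\|\le4\Lambda$,
\[
\|Y\|\le4\Lambda\|\Pi^\perp R'Q\|\le\tfrac13\|Y\|+2\zeta,
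\]
and $\|Y\|\le3\zeta$.

Finally let $T=(\cL'+\Lambda)Q$, so that $0\le T\le3\Lambda$. Take $u\in\Ran Q$ and $v=Yu$. The vectors $\Pi u$ and $v$ are orthogonal both in $L^2$ and for $\ell$. Therefore
\[
\ell(v)+a(v)+\Lambda\|v\|^2=\langle YTu,v\rangle-a(\Pi u,v).
\]
The left side is at least $\kappa^{-1}(\Lambda_*\|v\|^2+m(v))$. By Cauchy-Schwarz,
\[
\Lambda_*\|v\|^2+m(v)\le\kappa^2\big(\Lambda_*^{-1}\|YTu\|^2+m(\Pi u)\big).
\]
For $Z=\Lambda_*Y^*Y+(WY)^*(WY)$ this says
\[
0\le Z\le\kappa^2\Lambda_*^{-1}TY^*YT+\kappa^2(W\Pi Q)^*(W\Pi Q).
\]
As $Y^*Y\le Z/\Lambda_*$ and $3\kappa\Lambda/\Lambda_*=1/4$, we obtain
\[
\|Z\|_{S_r}\le\tfrac1{16}\|Z\|_{S_r}+\kappa^2\|W\Pi Q\|_{S_{2r}}^2.
\]
Hence $\|WY\|_{S_{2r}}\le2\kappa\|W\Pi Q\|_{S_{2r}}$. The claim follows from $WQ=W\Pi Q+WY$.
\end{proof}

For $j\in\mathbb Z$, let $I_j=[jw,(j+1)w)$, with midpoint $c_j$, and put $E_j=E(I_j)P$ and $E_j'=E'(I_j)P'$. Write $\eta_r=\eta_r(w)$ and $J=J(w)$. Then $\|WE_j\|_{S_{2r}}^2\le\eta_r$, and monotonicity of the profile gives
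\begin{equation}\label{eq:etaJ}
\eta_\infty/w\le J.
\end{equation}
The second lemma transfers the profile from $\cL$ to $\cL'$.

\begin{lemma}\label{lem:transfer}
There is $c_\kappa>0$ such that $J\le c_\kappa$ implies:

(i) $\|WE_j'\|_{S_{2r}}^2\le C\eta_r$ for all $j$ and $1\le r\le\infty$;

(ii) every eigenvalue of $\cL'$ in $[-\Lambda,2\Lambda]$ is within $C\eta_\infty$ of an eigenvalue of $\cL$.
\end{lemma}

\begin{proof}
Let $W_0=W\Pi$ and $Q=E_j'$. Testing the definition of $\cL'$ against $\Ran\Pi$ gives $\Pi\cL'Q=\cL\Pi Q+W_0^*SWQ$. Thus, for $z$ outside the spectrum of $\cL$,
\begin{equation}\label{eq:id}
\Pi Q=(\cL-z)^{-1}\big[\Pi(\cL'-z)Q-W_0^*SWQ\big].
\end{equation}
Take $z=c_j+\mathrm iw$, so that $\|(\cL'-z)Q\|\le2w$. Since $\|W_0E(I_k)W_0^*\|_{S_r}\le\eta_r$ for every $k$,
\begin{align*}
\|W_0(\cL-z)^{-1}\|_{S_{2r}}^2&=\|W_0|\cL-z|^{-2}W_0^*\|_{S_r}\\
&\le\sum_k\frac{C\eta_r}{w^2(1+(j-k)^2)}\le\frac{C\eta_r}{w^2}.
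\end{align*}
For real $x$ we have $|x-z|^{-1}\le\int_w^\infty\mathbf 1_{\{|x-c_j|\le t\}}t^{-2}dt$. Therefore
\begin{align*}
\|W_0(\cL-z)^{-1}W_0^*\|&\le\|W_0|\cL-z|^{-1}W_0^*\|\\
&\le\int_w^\infty\frac{\eta_\infty(2t)}{t^2}\,dt\le2J.
\end{align*}
Apply $W_0$ to \eqref{eq:id} and use Lemma \ref{lem:high} to get
\[
\|W_0Q\|_{S_{2r}}\le C\eta_r^{1/2}+6\kappa J\|W_0Q\|_{S_{2r}}.
\]
If $J\le1/(12\kappa)$, the last term can be absorbed. Another use of Lemma \ref{lem:high} proves (i).

For (ii), let $u\in\Ran E_j'$ be a unit eigenvector whose eigenvalue $z$ is at distance $\delta>0$ from the spectrum of $\cL$. By \eqref{eq:id}, $\Pi u=-(\cL-z)^{-1}W_0^*SWu$. Summing over windows as above, with $I_{j-1},I_j,I_{j+1}$ treated separately, gives
\[
\|W_0(\cL-z)^{-1}\|^2\le C\eta_\infty(\delta^{-2}+w^{-2}).
\]
Lemma \ref{lem:high}, part (i) and \eqref{eq:etaJ} now give
\[
\tfrac34\le\|\Pi u\|^2\le C\eta_\infty^2\delta^{-2}+CJ^2.
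\]
For small enough $c_\kappa$ this implies $\delta\le C\eta_\infty$.
\end{proof}

We now prove the theorem. Since $\|h(\cL')-h(\cL)\|\le2$, we may assume $J\le c_\kappa$. After subtracting a constant, $h=0$ on $[\Lambda,\infty)$ and $|h|\le2$. Put
\[
X_{jk}=E_j'E_k,\qquad D_{jk}=h(\cL')X_{jk}-X_{jk}h(\cL).
\]
Only finitely many of these blocks are nonzero, and
\begin{equation}\label{eq:split}
h(\cL')-h(\cL)=h(\cL')P^\perp-P'^\perp h(\cL)+\sum_{j,k}D_{jk}.
\end{equation}
Blocks with a fixed value of $j-k$ have mutually orthogonal initial spaces and mutually orthogonal ranges. The norm of their sum is thus the largest of their norms.

\emph{Step 1: frequencies outside the band.}
Let $X=P'^\perp E([0,\Lambda])$. Then $\|XR\|\ge\|X\|/(3\Lambda)$ and $\|R'X\|\le\|X\|/(4\Lambda)$, while $\|XR-R'X\|\le\zeta/(2\Lambda)$ by \eqref{eq:res}. Hence $\|X\|\le6\zeta$. The same argument, with the roles of $R$ and $R'$ exchanged, gives $\|E'([-\Lambda,\Lambda])(\Pi-P)\|\le6\zeta$. Lemma \ref{lem:high} gives $\|E'([-\Lambda,\Lambda])\Pi^\perp\|\le3\zeta$. The first two terms of \eqref{eq:split} therefore contribute at most $30\zeta$.

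\emph{Step 2: distant windows.}
Define
\[
A_{jk}=\cL'X_{jk}-X_{jk}\cL=(WE_j')^*S(WE_k).
\]
By Lemma \ref{lem:transfer}(i) and H\"older's inequality,
\begin{equation}\label{eq:block}
\|A_{jk}\|_{S_r}\le C\eta_r\qquad(1\le r\le\infty).
\end{equation}
Put $n=j-k$. The operator
\[
A_{jk}-nwX_{jk}=(\cL'-c_j)X_{jk}-X_{jk}(\cL-c_k)
\]
has norm at most $w\|X_{jk}\|$. For $|n|\ge2$ it follows that $\|X_{jk}\|\le\|A_{jk}\|/((|n|-1)w)$, and then that
\[
\Big\|X_{jk}-\frac{A_{jk}}{nw}\Big\|\le\frac{C\eta_\infty}{w|n|(|n|-1)}.
\]
Summing these errors one diagonal at a time gives an operator of norm at most $C\eta_\infty/w$.

By Hilbert's inequality, the matrix with entries $\mathbf 1_{\{|j-k|\ge2\}}/(j-k)$ has norm at most $\pi+2$ on square-summable sequences, and hence on such sequences with values in $\mathcal K$. For unit vectors $u,v$,
\begin{align*}
&\Big|\sum_{|j-k|\ge2}\frac{\langle SWE_ku,WE_j'v\rangle}{j-k}\Big|^2\\
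&\quad\le C\sum_k\|WE_ku\|^2\sum_j\|WE_j'v\|^2\le C\eta_\infty^2.
\end{align*}
Thus $X_{\rm far}=\sum_{|j-k|\ge2}X_{jk}$ has norm at most $C\eta_\infty/w\le CJ$. The corresponding part of \eqref{eq:split} is $h(\cL')X_{\rm far}-X_{\rm far}h(\cL)$, whose norm is at most $CJ$.

\emph{Step 3: neighboring windows.}
Three diagonals remain, so it suffices to bound a single $D_{jk}$ with $|j-k|\le1$.

For (a), we may assume that $I_k$ contains an eigenvalue $\lambda$ of $\cL$. As $w\le\alpha/4$, the FDT condition gives $D_{jk}=(h(\cL')-h(\lambda))E_j'E_k$. Let $\lambda'\le2\Lambda$ be an eigenvalue of $\cL'$ in $I_j$, and let $\lambda''$ be a nearest eigenvalue of $\cL$. Then $|\lambda''-\lambda|\le2|\lambda'-\lambda|\le4w\le\alpha$, so $h(\lambda'')=h(\lambda)$. Lemma \ref{lem:transfer}(ii), $B\le1/w$ and \eqref{eq:etaJ} give $\|D_{jk}\|\le CB\eta_\infty\le CJ$.

For (b), we use the theorem of \cite{ps} with the constant of \cite{cmps}. For a Hermitian matrix $T$, a matrix $X$, a $B$-Lipschitz $h$ and $2\le r<\infty$, it states that
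\[
\|h(T)X-Xh(T)\|_{S_r}\le C_0rB\|TX-XT\|_{S_r},
\]
where $C_0$ is absolute. Take $T$ to be the direct sum of $\cL'$ on $\Ran E_j'$ and $\cL$ on $\Ran E_k$, and let $X$ have the single off-diagonal block $X_{jk}$. By \eqref{eq:block},
\[
\|D_{jk}\|\le\|D_{jk}\|_{S_r}\le CrB\eta_r.
\]
Adding the three steps proves both parts.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:local}}

Constants now depend on $\cM,p,\kappa$. We use standard properties of the heat semigroup $H_t=e^{-t\cL}$ on a compact manifold \cite{bgl}. It is a symmetric Markov semigroup, hence a contraction on every $L^s$, and for $1\le s\le s'\le\infty$,
\begin{equation}\label{eq:ultra}
\|H_t\|_{L^s\to L^{s'}}\le C\big(1+t^{-\frac d2(\frac1s-\frac1{s'})}\big).
\end{equation}
Jensen's inequality and the reverse local Poincar\'e inequality give, pointwise and for $0<t\le1$,
\begin{equation}\label{eq:be}
(H_tv)^2\le H_t(v^2),\qquad|\nabla H_tv|^2\le Ct^{-1}H_t(v^2).
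\end{equation}
Let $H=H_{1/\Lambda_*}$. Each $u\in\Ran\Pi$ equals $H\tilde u$, where $\tilde u=e^{\cL/\Lambda_*}u$ has the same spectral support and $\|\tilde u\|\le e\|u\|$.

\emph{Step 1: the profile.}
Put $U=H(|V|+\Lambda|G|_{\rm op})$, so that $U\ge0$ and $\|U\|_p\le\epsilon$. By \eqref{eq:be} and the symmetry of $H$, we have $m(u)\le C\int U\tilde u^2$ on $\Ran\Pi$. Hence
\[
\eta_r(t)\le C\sup_I\|E(I)UE(I)\|_{S_r},
\]
with $I$ as in Definition \ref{def:profile}. The norm on the right equals $\|U^{1/2}E(I)U^{1/2}\|_{S_r}$, so it is monotone and subadditive in $I$.

Let $x\ge1$ and consider an interval of length at most $x/B$. It splits into at most $2x$ intervals of length at most $1/B$, on each of which H\"older's inequality bounds the operator norm by $\sK\epsilon$. It also meets at most $2+\sqrt{x/B}\le3\sqrt x$ of the intervals $[n^2,(n+1)^2)$. Proposition \ref{prop:fs} applies to these, and we obtain
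\begin{equation}\label{eq:two}
\eta_\infty(x/B)\le Cx\sK\epsilon,\qquad\eta_{2p}(x/B)\le C\sqrt x\,\Lambda^\gamma\epsilon.
\end{equation}
Set $\Omega=e+\Lambda^\gamma/\sK$. Since $\eta_\infty\le\eta_{2p}$,
\begin{align*}
J(1/B)&\le CB\sK\epsilon\Big(\int_1^{\Omega^2}\frac{dx}x+\Omega\int_{\Omega^2}^\infty\frac{dx}{x^{3/2}}\Big)\\
&\le CB\sK\epsilon\log\Omega.
\end{align*}
Choose $r=2p\log\Omega\ge2p$. At the width $1/B$, \eqref{eq:two} gives
\[
\eta_r\le\eta_\infty^{1-2p/r}\eta_{2p}^{2p/r}\le C\sK\epsilon\,\Omega^{1/\log\Omega}\le C\sK\epsilon.
\]
The first two terms in Theorem \ref{thm:general}(b) are thus bounded by the right side of \eqref{eq:fine}. This step is valid for all $1\le p<\infty$.

\emph{Step 2: the leakage.}
We claim that
\begin{equation}\label{eq:leak}
\zeta\le C\Lambda^{d/(2p)-1}\epsilon.
\end{equation}
Let $u\in\Ran\Pi$ and $v$ be unit vectors. We have $\|R'v\|\le1/\Lambda$, and \eqref{eq:coer} gives $\|\nabla R'v\|^2\le\kappa/\Lambda$. If $p\ge2$, then \eqref{eq:be} and \eqref{eq:ultra} with $s=p/2$ give
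\begin{align*}
\|Vu\|^2&\le C\|H(V^2)\|_\infty\le C\Lambda^{d/p}\|V\|_p^2,\\
\|G\nabla u\|^2&\le C\Lambda\|H(|G|_{\rm op}^2)\|_\infty\le C\Lambda^{1+d/p}\|G\|_p^2.
\end{align*}
Cauchy-Schwarz applied to $a(u,R'v)$ proves \eqref{eq:leak}.

In the remaining case $p<2$, $G=0$, $V\ge-\Lambda/2$, and $b=\frac d2(\frac1p-\frac12)$ lies in $(0,1)$. The Trotter product formula gives $|e^{-t\cL'}v|\le e^{t\Lambda/2}H_t|v|$. With $p'$ conjugate to $p$, it follows that
\[
\|R'v\|_{p'}\le C\int_0^\infty e^{-\Lambda t}(1+t^{-b})\,dt\le C\Lambda^{b-1}.
\]
Also $\|u\|_\infty\le C\Lambda^{d/4}$ by \eqref{eq:ultra}. Now \eqref{eq:leak} follows from $|a(u,R'v)|\le\|V\|_p\|u\|_\infty\|R'v\|_{p'}$.

\emph{Step 3: bounds on $\sK$.}
There is a unit signal $v$ with $\ell(v)\le\Lambda_*/2$ whose support has volume at most $C\Lambda^{-d/2}$. Indeed, take a bump on a ball of radius $C\Lambda^{-1/2}$ when $\Lambda$ is large, and a constant otherwise. Then $\|\Pi v\|^2\ge1/2$, and H\"older's inequality gives
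\[
\tfrac12\le\langle\Pi v,v\rangle\le C\Lambda^{-d/(4p)}\|\Pi v\|_q.
\]
Splitting $[0,\Lambda_*]$ into at most $CB\Lambda$ windows gives $\|\Pi v\|_q^2\le CB\Lambda\sK$. Thus $\Lambda^{d/(2p)-1}\le CB\sK$, and \eqref{eq:leak} completes the proof of \eqref{eq:fine}.

Finally, an interval of length at most one meets at most three of the intervals $[n^2,(n+1)^2)$. Proposition \ref{prop:fs} and duality therefore give $\sK\le C\Lambda^\gamma$. As $\sK\log\Omega\le\sK+\Lambda^\gamma$, this proves \eqref{eq:univ}.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:nn}}

Filters have norm at most one and $|\sigma(x)|\le|x|$. Hence, for either operator, each feature of layer $l\ge1$ has norm at most $F^{l-1}\|f\|$. This gives the bound $2F^{L-1}\|f\|$. Let $e_l$ be the largest distance between corresponding features of the two networks in layer $l$. Then $e_1\le\Delta\|f\|$, and for $l\ge2$,
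\[
e_l\le F\big(e_{l-1}+\Delta F^{l-2}\|f\|\big).
\]
By induction, $e_l\le lF^{l-1}\Delta\|f\|$.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:lower}}

For a nonzero smooth signal $u$, put $U_u=(|u|/\|u\|_q)^{q-2}$. Since $(q-2)p=q$,
\begin{equation}\label{eq:dual}
\|U_u\|_p=1,\qquad\int U_uu^2=\|u\|_q^2.
\end{equation}

\emph{Part (a).}
Let the interval $I$ and the unit signal $u$ attain $\sK(\Lambda-1,1/B)$, and put $V=U_u$. The affine function of slope $B$ that vanishes at the midpoint of $I$ has modulus at most $1/2$ on $I$. Since $B\ge1$, it extends from $I$ to a $B$-Lipschitz function $h\in C_c^\infty((-\infty,\Lambda))$ with $|h|\le1$.

Fourier inversion and Duhamel's formula show that the derivative of $\langle h(\cL+\epsilon V)\phi_i,\phi_j\rangle$ at $\epsilon=0$ is
\[
\frac{h(\lambda_i)-h(\lambda_j)}{\lambda_i-\lambda_j}\langle V\phi_i,\phi_j\rangle,
\]
with the quotient read as $h'(\lambda_i)$ when $\lambda_i=\lambda_j$. The quotient equals $B$ on $I\times I$. By \eqref{eq:dual}, the derivative of $\langle h(\cL+\epsilon V)u,u\rangle$ is $B\|u\|_q^2$, which proves (a).

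\emph{Part (b).}
Constants depend only on $d$ and $p$. The distinct eigenvalues of the sphere are $\nu_k=k(k+d-1)$. Let $k\ge1$ be the largest integer with $\nu_{k+1}\le\Lambda$, so that $k^2$, $\nu_k$ and $\Lambda$ are comparable. There is a real unit spherical harmonic $\phi$ of degree $k$ with $\|\phi\|_q^2\ge ck^{2\gamma}$ \cite{sogge86}. It is zonal if $p\le(d+1)/2$, and a multiple of $\operatorname{Re}(x_1+\mathrm ix_2)^k$ otherwise.

Let $U=U_\phi$. By \eqref{eq:ultra} at time $1/\nu_k$, we have $\|\phi\|_\infty\le Ck^{d/q}\|\phi\|_q$. Hence
\[
\|U\|_\infty\le Ck^{d/p}\le Ck^{2\gamma+1}.
\]
For $0\le\tau\le\tau_0=\min\{\epsilon,k/\|U\|_\infty\}$, take either $V=\tau U$ and $G=0$, or $V=0$ and $G=\tau\Lambda^{-1}U\,\mathrm{Id}$. Both perturbations have size $\tau$ and satisfy $a=m$. Integration by parts gives
\[
(q-1)\int U|\nabla\phi|^2=\nu_k\int U\phi^2.
\]
By \eqref{eq:dual}, in both cases $a(\phi)\ge c\tau\Lambda^\gamma$. At $\tau=\tau_0$ this is at least $c\min\{1,\Lambda^\gamma\epsilon\}$.

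If $v\in H^1$ has only components of degree greater than $k$, then $\nu_{k+1}-\nu_k\ge2k$ gives
\[
a(v)\le\frac{k}{\nu_{k+1}}\,\ell(v)\le\tfrac12\big(\ell(v)-\nu_k\|v\|^2\big).
\]
For a unit vector $u=s\phi+v$, positivity of $a$ gives $a(u)\ge\frac12s^2a(\phi)-a(v)$. Therefore
\begin{align*}
\ell(u)+a(u)-\nu_k&\ge\tfrac12s^2a(\phi)+k\|v\|^2\\
&\ge\tfrac12\min\{a(\phi),1\}.
\end{align*}
These vectors span a subspace of codimension $n-1$, where $n$ counts the eigenvalues up to and including $\nu_k$, with multiplicity. By the min-max principle, the $n$-th eigenvalue of $\cL'$ at $\tau=\tau_0$ is at least $\nu_k+c\min\{1,\Lambda^\gamma\epsilon\}$. This eigenvalue is continuous in $\tau$ and equals $\nu_k$ at $\tau=0$. So for some $\tau\le\tau_0$ it equals $\nu_k+\xi$, where
\[
\xi=\min\{1/B,\ c,\ c\Lambda^\gamma\epsilon\}.
\]
Fix this $\tau$, and let $f$ be a corresponding unit eigenfunction.

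Let $\Sigma=\{\nu_0,\dots,\nu_k\}\cup[\nu_{k+1},\infty)$ and
\[
h(\lambda)=1-\min\{1,B\operatorname{dist}(\lambda,\Sigma)\}.
\]
This filter satisfies Assumption \ref{ass:filter}. It equals one on the spectrum of $\cL$, so it is an FDT filter and $h(\cL)=\mathrm{Id}$. Since $\xi\le1\le(\nu_{k+1}-\nu_k)/2$ and $B\xi\le1$, we have $h(\cL')f=(1-B\xi)f$. Use $h$ for every filter of the network and take $\sigma(x)=x$. The two outputs then differ in norm by
\begin{align*}
F^{L-1}\big(1-(1-B\xi)^L\big)&\ge\tfrac12F^{L-1}\min\{1,LB\xi\}\\
&\ge cF^{L-1}\min\{1,LB\Lambda^\gamma\epsilon\},
\end{align*}
where the last step uses $L,B\ge1$.\hfill$\blacksquare$

\end{document}
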